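\documentclass[11pt,letterpaper]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[square]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\mB}{{m_B}}
\newcommand{\mS}{{m_S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\btr}{\ensuremath{\mathrm{BTR}}}
\newcommand{\opt}{\ensuremath{\mathrm{OPT}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{open-problem}{Open Problem}

\begin{document}

\title{A Short Proof of the Bulow-Klemperer-Style Theorem\\for I.I.D.\ Two-Sided Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit a theorem of \citet{BGG} on double auctions in which the values of all buyers and sellers are drawn independently from one arbitrary distribution. It states that with one additional buyer, the Buyer Trade Reduction (BTR) mechanism has expected gains from trade at least as high as the optimum of the original market. We give a short, self-contained proof. Taken one buyer-seller pair and one price level at a time, the theorem reduces to the fact that a given $n-i$ out of $n$ i.i.d.\ values include a maximum with probability at least $(n-i)/n$.

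We then apply the same reduction to markets in which the buyers' distribution first-order stochastically dominates the sellers'. There, with $\mB$ original buyers and any number of sellers, $k$ additional buyers suffice whenever $\binom{k}{2}\ge\mB$. This implies and improves the upper bounds of \citeauthor{BGG} on the number of added buyers. For BTR with a single seller, we show that the resulting order of $\sqrt{\mB}$ is tight.
\end{abstract}

\section{Introduction}

A market designer who knows nothing about the participants' values can sometimes make up for it by attracting more participants. The classic example is due to \citet{BK} (henceforth BK): with i.i.d.\ regular bidders, a second-price auction with one extra bidder earns at least the optimal expected revenue from the original bidders. This paper concerns the counterpart of that result for welfare in two-sided markets.

\paragraph{Two-sided markets:} In a double auction, each of $\mS$ sellers owns one unit of a good, and each of $\mB$ buyers wants one unit. In general, no truthful and individually rational mechanism can realize all of the gains from trade without a subsidy \citep{MS}. \citet{BGG} (henceforth BGG) proved that when all values are i.i.d., one more buyer makes up for the entire loss. Their mechanism, \emph{Buyer Trade Reduction (BTR)}, is a variant of that of \citet{McAfee92}. It needs neither a subsidy nor any knowledge of the distribution.

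\paragraph{The existing proof:} The proof of BGG, which is the only one for general market sizes that we know of, measures both BTR and the original optimum against a third quantity, the optimum of the augmented market. A structural lemma, with a case analysis that covers ties, locates the loss of BTR in the merged ranking of buyers and sellers. The markets are then coupled by drawing the values first and assigning roles to them at random. Finally, the two losses are compared, first in probability and then in conditional expectation. The last step sets a uniformly chosen top value against the minimum of a random set of top values, whose size is also random.

\paragraph{One pair and one price at a time:} We compare BTR with the original optimum directly. The gain from a trade is the length of the interval of prices between the seller's value and the buyer's. So we fix a price $t$ and ask how likely the $i$th buyer-seller pair is to trade with $t$ in its interval. The only case that needs thought is when exactly $i$ of the $n=\mB+1$ buyers are above~$t$. The original optimum then needs the added buyer to be among the other $n-i$ buyers. For BTR it is enough that one of these $n-i$ buyers is highest in a group consisting of them and $i$ sellers. The first event has probability $(n-i)/n$, and the second has at least that probability.

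This uses no structural lemma, merged ranking, third benchmark, or comparison of the sizes of losses. Ties can only help BTR, and so they need no separate treatment.

\subsection{Our Results}

\begin{table}
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
\multicolumn{2}{|c|}{\textbf{Setting}} & \multicolumn{3}{c|}{\textbf{Added buyers that suffice for BTR}}\\
(\#S, \#B) & Condition & BGG & This paper & Theorem\\
\hline
$\mS,\mB$ & $F_B=F_S$ & $1$ & $1$ (new proof) & \ref{thm:iid}\\
\hline
$1,1$ & $F_B$ FSD $F_S$ & $4$ & $2$ & \ref{thm:fsd}\\
\hline
$1,\mB$ & $F_B$ FSD $F_S$ & $4\sqrt{\mB}$ & $\lceil\sqrt{2\mB}\,\rceil+1$ & \ref{thm:fsd}\\
\hline
$\mS,\mB$ & $F_B$ FSD $F_S$ & $\mS(\mB+4\sqrt{\mB})$ & $\lceil\sqrt{2\mB}\,\rceil+1$ & \ref{thm:fsd}\\
\hline
\end{tabular}
\caption{Numbers of added buyers with which BTR has expected gains from trade at least the original optimum. Values are independent, drawn from $F_B$ for buyers and from $F_S$ for sellers.}\label{table:results}
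\end{table}

\paragraph{A common distribution:} Write $\opt(\mS,\mB)$ and $\btr(\mS,\mB)$ for the expected gains from trade of the efficient allocation and of BTR. Our main contribution is a new proof of the main theorem of BGG, with no restriction on the distribution or on the size of the market.

\begin{theorem}[BGG; see Theorem~\ref{thm:iid}]
If all values are i.i.d., then for all $\mS,\mB\ge1$,
\[\btr(\mS,\mB+1)\ge\opt(\mS,\mB).\]
\end{theorem}

\paragraph{Buyers who stochastically dominate the sellers:} BGG also study the case in which the buyers' distribution $F_B$ first-order stochastically dominates (FSD) the sellers' distribution $F_S$. They handle one seller by a separate coupling of quantiles, and many sellers by lemmas on splitting and merging markets. Our argument covers all of these cases with one further estimate, and gives a better bound.

\begin{theorem}[See Theorem~\ref{thm:fsd}]
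If $F_B$ FSD $F_S$, then for all $\mS,\mB,k\ge1$ with $\binom{k}{2}\ge\mB$,
\[\btr(\mS,\mB+k)\ge\opt(\mS,\mB).\]
\end{theorem}

For BTR with one seller, this number of added buyers is optimal up to a constant factor.

\begin{proposition}[See Proposition~\ref{prop:lb}]
If $1\le k\le\sqrt{\mB}/2$, then there are distributions with $F_B$ FSD $F_S$ for which $\btr(1,\mB+k)<\opt(1,\mB)$.
\end{proposition}

\begin{open-problem}
Under stochastic dominance, how does the least number of added buyers that suffices for BTR depend on $\mS$?
\end{open-problem}

Table~\ref{table:results} collects the upper bounds. The i.i.d.\ theorem is proved in full in Section~\ref{sec:iid}. The calculations for stochastic dominance, on which it does not depend, are in the appendix.

\subsection{Additional Related Work}

\paragraph{BK-style results:} \citet{Kirkegaard} gave a short proof of the original one-sided theorem. In two-sided markets with stochastic dominance, \citet{CLMZ} showed that a constant number of added agents suffices for a trade reduction mechanism if \emph{both} sides may be augmented. Their proof builds on the coupling of BGG. We add only buyers, and do not use that coupling. The idea of exploiting the symmetry between identically distributed buyers and sellers, however, is already central in BGG.

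\paragraph{Integrating over prices:} Expressing gains from trade as the area between demand and supply is standard. For its use in bilateral trade, see \citet{McAfee08} and \citet{KPV}. The latter reprove in this way the result of BGG that, for one buyer and one seller who are i.i.d., pricing at a sample obtains half of the optimal gains from trade. For atomless distributions, that result is equivalent to the case $\mS=\mB=1$ of Theorem~\ref{thm:iid} (BGG, Lemma~4.4). \citet{HPS} compare such integrands price by price for bilateral trade with a broker, both for identical distributions and under stochastic dominance. We apply this representation to each pair of a double auction, where symmetry among the agents below the price makes it unnecessary to evaluate any integral.

\section{Preliminaries}

\subsection{Model}

\paragraph{Setting:} The \emph{original market} has $\mS\ge1$ sellers, each owning one of $\mS$ identical items, and $\mB\ge1$ buyers, each wanting one item. The \emph{augmented market} consists of these agents and $k\ge1$ added buyers, so it has $n=\mB+k$ buyers. Values are nonnegative and independent, with cumulative distribution function $F_S$ for sellers and $F_B$ for buyers. Atoms and infinite expectations are allowed.

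\paragraph{Gains from Trade and Welfare:} A trade between a seller of value $s$ and a buyer of value $b$ gains $b-s$. The \emph{gains from trade (GFT)} are the sum of these gains over all trades made. The \emph{welfare} is the GFT plus the sum of all seller values. Both markets have the same sellers, so our guarantees for GFT hold for welfare as well.

\subsection{Specific Mechanisms}

In a market with $n$ buyers, sort the values as $b^{(1)}\ge\cdots\ge b^{(n)}$ and $s^{(1)}\le\cdots\le s^{(\mS)}$, and put $b^{(n+1)}=-\infty$. For $i\le\min\{\mS,n\}$, \emph{pair $i$} consists of seller $s^{(i)}$ and buyer $b^{(i)}$.

\paragraph{The optimum:} The efficient allocation trades the pairs with $s^{(i)}\le b^{(i)}$. These are the first $q$ pairs, for some $q\ge0$. Its expected GFT is $\opt(\mS,n)$.

\paragraph{The BTR mechanism:} If $q=0$, nobody trades. Otherwise, if $s^{(q)}\le b^{(q+1)}$, the first $q$ pairs trade at price $b^{(q+1)}$. If not, the first $q-1$ pairs trade, with buyers paying $b^{(q)}$ and sellers receiving $s^{(q)}$. The expected GFT is $\btr(\mS,n)$. BGG show that BTR is truthful, individually rational, and weakly budget balanced. We need only its allocation rule, which can be restated as
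\begin{equation}\label{eq:rule}
\text{BTR trades pair $i$}\quad\Longleftrightarrow\quad s^{(i)}\le b^{(i+1)}.
\end{equation}
For $i=q$ this is the definition. For $i<q$ we have $s^{(i)}\le s^{(i+1)}\le b^{(i+1)}$, and for $i>q$ we have $s^{(i)}>b^{(i)}\ge b^{(i+1)}$.

\subsection{Additional Notation}

\paragraph{High and Low Agents:} Given a price $t\ge0$, an agent is \emph{high} if her value exceeds $t$, and \emph{low} otherwise. We write $L$ for the set of low sellers (their identities, not their values), $D$ for the number of high buyers in the augmented market, and $D_0$ for the number of high original buyers. From now on, $b^{(i)}$ refers to the augmented market.

\paragraph{Stochastic Dominance:} We write $F_B$ FSD $F_S$ if $F_B(v)\le F_S(v)$ for all $v$.

\section{Identically Distributed Buyers and Sellers}\label{sec:iid}

\begin{theorem}[BGG, Theorem~3.1]\label{thm:iid}
For all $\mS,\mB\ge1$ and every distribution $F=F_S=F_B$,
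\[\btr(\mS,\mB+1)\ge\opt(\mS,\mB).\]
\end{theorem}

\begin{proof}
\emph{Step 1: Fixing a pair and a price.} A trade between values $s\le b$ gains $\int_0^\infty\mathbf{1}[s\le t<b]\,dt$. Summing over the pairs $i\le\min\{\mS,\mB\}$ and using \eqref{eq:rule}, we get
\begin{align*}
\opt(\mS,\mB)&=\sum_i\int_0^\infty\Pr\bigl[\,|L|\ge i,\ D_0\ge i\,\bigr]\,dt,\\
\btr(\mS,n)&\ge\sum_i\int_0^\infty\Pr\bigl[\,|L|\ge i,\ D\ge i,\ s^{(i)}\le b^{(i+1)}\bigr]\,dt.
\end{align*}
Fix $i$ and $t$, and condition on a set $L$ with $|L|\ge i$. This does not affect the buyers. If $D>i$, then $s^{(i)}\le t<b^{(i+1)}$. So it suffices to show that
\begin{equation}\label{eq:goal}
\Pr[D>i]+\alpha\Pr[D=i]\ \ge\ \Pr[D_0\ge i],
\qquad\text{where }\alpha=\Pr\bigl[s^{(i)}\le b^{(i+1)}\bigm| L,\ D=i\bigr].
\end{equation}
(We may assume $\Pr[D=i]>0$, as otherwise \eqref{eq:goal} follows from $D\ge D_0$.)

\medskip\noindent
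\emph{Step 2: Symmetry.} With one added buyer, $D_0\ge i$ means that either $D>i$, or $D=i$ and the added buyer is one of the $n-i$ low buyers. Hence
\[\Pr[D_0\ge i]=\Pr[D>i]+\frac{n-i}{n}\Pr[D=i],\]
and it remains to show that $\alpha\ge\frac{n-i}{n}$. Condition on which $i$ buyers are high, and consider the $n-i$ low buyers together with the first $i$ sellers of $L$ by ID. Their $n$ values are i.i.d., drawn from $F$ conditioned on $[0,t]$. A uniformly chosen maximizer is equally likely to be any of them, so with probability at least $\frac{n-i}{n}$ a buyer attains their maximum. In that case the maximum is $b^{(i+1)}$, and $i$ sellers have values at most $b^{(i+1)}$. That is, $s^{(i)}\le b^{(i+1)}$.
\end{proof}

\section{Buyers Who Stochastically Dominate the Sellers}\label{sec:fsd}

\subsection{A Positive Result for Any Number of Sellers}

Step~1 above uses neither $F_B=F_S$ nor $k=1$. Redoing Step~2 under stochastic dominance gives the following.

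\begin{theorem}\label{thm:fsd}
If $F_B$ FSD $F_S$, then for all integers $\mS,\mB,k\ge1$ with $\binom{k}{2}\ge\mB$,
\[\btr(\mS,\mB+k)\ge\opt(\mS,\mB).\]
\end{theorem}

The new difficulty is that stochastic dominance need not survive conditioning on being low. This costs a factor of $F_B(t)^i$ in the bound on $\alpha$. We pay for it with the event that exactly $i-1$ original buyers and two added buyers are high, which counts for BTR but not for the original optimum. The complete proof is in Appendix~\ref{app:fsd}.

The condition on $k$ holds whenever $k\ge\sqrt{2\mB}+1$, and in particular whenever $k\ge\lfloor4\sqrt{\mB}\rfloor$. Theorem~\ref{thm:fsd} therefore implies Propositions~4.9 and~5.2 and Theorem~6.1 of BGG, which give the bounds listed in Table~\ref{table:results}. For one seller and one buyer, BGG exhibit distributions with $F_B$ FSD $F_S$ and $\btr(1,2)<\opt(1,1)$ (their Proposition~4.1), and ask whether the number of added buyers needed is two, three, or four. By Theorem~\ref{thm:fsd}, it is two.

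\subsection{A Negative Result for One Seller}

\begin{proposition}\label{prop:lb}
For all integers $\mB$ and $k$ with $1\le k\le\sqrt{\mB}/2$, there are distributions with $F_B$ FSD $F_S$ for which
\[\btr(1,\mB+k)<\opt(1,\mB).\]
\end{proposition}

The proof, in Appendix~\ref{app:lb}, uses two-point distributions of the same form as those of BGG, with different parameters. It concerns BTR alone, whereas the logarithmic lower bound of BGG (their Theorem~5.1) addresses a whole class of prior-independent mechanisms.

\section{Concluding Remarks}

In the i.i.d.\ setting, one added buyer compensates for trade reduction separately for each pair and at each price. At that level the claim is a statement about which of $n$ i.i.d.\ values is the largest. Under stochastic dominance, the same comparison shows that $O(\sqrt{\mB})$ added buyers suffice for any number of sellers. Our argument never lets a surplus on one pair offset a deficit on another, and doing so may give better bounds when there are many sellers.

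\appendix

\section{Missing proofs from Section~\ref{sec:fsd}}

\subsection{Proof of Theorem~\ref{thm:fsd}}\label{app:fsd}

\begin{theorem}[Theorem~\ref{thm:fsd}]
If $F_B$ FSD $F_S$, then $\btr(\mS,\mB+k)\ge\opt(\mS,\mB)$ for all integers $\mS,\mB,k\ge1$ with $\binom{k}{2}\ge\mB$.
\end{theorem}

\begin{proof}
By Step~1 of the proof of Theorem~\ref{thm:iid}, it suffices to verify \eqref{eq:goal} for $n=\mB+k$, where $i\le\mB$, $|L|\ge i$, and $\Pr[D=i]>0$. Let $p=F_B(t)$, which is positive since $i<n$.

Condition on which $i$ buyers are high. Then $Y=b^{(i+1)}\le t$ is the highest of the $n-i$ low buyer values. We have $s^{(i)}\le Y$ whenever the first $i$ sellers of $L$ by ID all have values at most $Y$, so
\[
\alpha\ \ge\ \E\left[\left(\frac{F_S(Y)}{F_S(t)}\right)^{i}\right]
\ \ge\ p^i\,\E\left[\left(\frac{F_B(Y)}{p}\right)^{i}\right]
\ \ge\ p^i\cdot\frac{n-i}{n}.
\]
The second inequality uses $F_S(Y)\ge F_B(Y)$ and $F_S(t)\le1$. The third is the symmetry of Step~2: the expectation is the probability that $Y$ is at least as high as $i$ further independent draws from $F_B$ conditioned on $[0,t]$.

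Now $\frac{n-i}{n}\Pr[D=i]$ is the probability that $D=i$ and the first added buyer is low, which is at least $\Pr[D_0=D=i]$. Together with $p^i\ge1-i(1-p)$, this gives
\[\alpha\Pr[D=i]\ \ge\ \bigl(1-i(1-p)\bigr)\Pr[D_0=D=i].\]
Since $\Pr[D>i]+\Pr[D_0=D=i]=\Pr[D_0\ge i]+\Pr[D_0<i<D]$, inequality \eqref{eq:goal} follows from
\begin{align*}
\Pr[D_0<i<D]\ &\ge\ \Pr[D_0=i-1,\ D=i+1]\ =\ \binom{\mB}{i-1}\binom{k}{2}(1-p)^{i+1}p^{n-i-1}\\
&\ge\ i\binom{\mB}{i}(1-p)^{i+1}p^{n-i}\ =\ i(1-p)\Pr[D_0=D=i].
\end{align*}
The second line holds because $p\le1$ and $i\binom{\mB}{i}=(\mB-i+1)\binom{\mB}{i-1}\le\binom{k}{2}\binom{\mB}{i-1}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:lb}}\label{app:lb}

\begin{proposition}[Proposition~\ref{prop:lb}]
For all integers $\mB$ and $k$ with $1\le k\le\sqrt{\mB}/2$, there are distributions with $F_B$ FSD $F_S$ for which $\btr(1,\mB+k)<\opt(1,\mB)$.
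\end{proposition}

\begin{proof}
Let $a=\frac{1}{2k}$, $n=\mB+k$, and $\varepsilon\in(0,1)$. Each buyer has value $1$ with probability $a$, and value $0$ otherwise. The seller has value $\varepsilon$ with probability $a$, and value $0$ otherwise. Then $F_B$ FSD $F_S$, and
\[\opt(1,\mB)\ge(1-\varepsilon)\bigl(1-(1-a)^{\mB}\bigr).\]
BTR never gains more than $1$. It gains nothing if no buyer has value $1$, or if exactly one does and the seller has value $\varepsilon$. Hence
\[\btr(1,n)\ \le\ 1-(1-a)^n-na^2(1-a)^{n-1}\ \le\ 1-(1-a)^{\mB}\cdot(1-a)^k(1+na^2).\]
Here $(1-a)^k\ge1-ka=\frac12$ and $na^2>\frac{\mB}{4k^2}\ge1$. So the right-hand side is strictly less than $1-(1-a)^{\mB}$. It does not depend on $\varepsilon$, and the claim follows by taking $\varepsilon$ small enough.
\end{proof}

\begin{thebibliography}{9}

\bibitem[Babaioff et~al.(2020)]{BGG}
M.~Babaioff, K.~Goldner, and Y.~A. Gonczarowski.
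\newblock Bulow-Klemperer-style results for welfare maximization in two-sided markets.
\newblock In \emph{Proceedings of SODA}, 2020. arXiv:1903.06696. Numbering follows the version dated December 23, 2019.

\bibitem[Bulow and Klemperer(1996)]{BK}
J.~Bulow and P.~Klemperer.
\newblock Auctions versus negotiations.
\newblock \emph{American Economic Review}, 86(1):180--194, 1996.

\bibitem[Cai et~al.(2024)]{CLMZ}
Y.~Cai, C.~Liaw, A.~Mehta, and M.~Zhao.
\newblock The power of two-sided recruitment in two-sided markets.
\newblock In \emph{Proceedings of STOC}, 2024. arXiv:2307.03844.

\bibitem[Hajiaghayi et~al.(2026)]{HPS}
M.~Hajiaghayi, G.~Peng, and S.~Shin.
\newblock Single-sample bilateral trade with a broker.
\newblock arXiv:2603.03016, 2026.

\bibitem[Kang et~al.(2022)]{KPV}
Z.~Y. Kang, F.~Pernice, and J.~Vondr\'ak.
\newblock Fixed-price approximations in bilateral trade.
\newblock In \emph{Proceedings of SODA}, 2022. arXiv:2107.14327.

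\bibitem[Kirkegaard(2006)]{Kirkegaard}
R.~Kirkegaard.
\newblock A short proof of the Bulow-Klemperer auctions vs.\ negotiations result.
\newblock \emph{Economic Theory}, 28:449--452, 2006.

\bibitem[McAfee(1992)]{McAfee92}
R.~P. McAfee.
\newblock A dominant strategy double auction.
\newblock \emph{Journal of Economic Theory}, 56(2):434--450, 1992.

\bibitem[McAfee(2008)]{McAfee08}
R.~P. McAfee.
\newblock The gains from trade under fixed price mechanisms.
\newblock \emph{Applied Economics Research Bulletin}, 1:1--10, 2008.

\bibitem[Myerson and Satterthwaite(1983)]{MS}
R.~B. Myerson and M.~A. Satterthwaite.
\newblock Efficient mechanisms for bilateral trading.
\newblock \emph{Journal of Economic Theory}, 29(2):265--281, 1983.

\end{thebibliography}

\end{document}
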